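# Contact Angles of Optimal Initial Controls for Parabolic Equations with Nonlinear Boundary Conditions.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider semilinear parabolic control problems with bounded distributed, boundary and initial controls, and we ask at which angle a jump of an optimal initial control can meet the boundary of the domain. We show that a contact angle in $]0,\pi[$, when it exists, satisfies an explicit equation involving only the minimized boundary Hamiltonian. If this Hamiltonian is concave and not affine between the two values of the jump, the angle is a right angle. If it is convex and not affine, no such angle exists. A cubic Hamiltonian allows at most one oblique angle, which we compute. For bang-bang problems with a weak boundary nonlinearity, we prove in every dimension that the angle does exist near transversal contact points of the limit problem. It is the equilibrium reached by a scalar differential equation, provided that this equilibrium is linearly stable, and it does not depend on the size of the nonlinearity.

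**Keywords.** Initial control, nonlinear boundary condition, Pontryagin's principle, switching surface, contact angle.

## 1 Introduction.

This paper deals with control problems for semilinear parabolic equations in which the initial datum is one of the controls and the boundary condition is nonlinear. For these problems Raymond and Zidani [12] proved three decoupled Pontryagin principles, associated with a distributed, a boundary and an initial Hamiltonian. The last principle often forces the optimal initial control to jump across a switching surface. We ask at which angle this surface meets the boundary $\Gamma$ of the domain.

If the boundary condition and the boundary cost are affine in the state, every angle can occur. One could expect the same in general, since the initial Hamiltonian does not contain the boundary nonlinearity. In fact the boundary and initial principles interact along $\Gamma\times\{0\}$, although this set is negligible for both. A jump which reaches $\Gamma$ gives the adjoint state $p$ a discontinuous, self-similar boundary flux. This flux adds to $p(\cdot,0)$ a term of size $r|\log r|$ at distance $r$ from the contact point. Either the coefficient of this term vanishes, or this term alone determines the switching surface. The outcome is a local law for the contact angle (Theorem 2.1), comparable to Young's law in capillarity. We also determine the growth of the switching function at contact points (Theorem 2.2). These two results need no smallness assumption.

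Theorem 2.1 supposes that the contact angle exists. In Theorem 2.3 we prove its existence for weak nonlinearities, under nondegeneracy conditions on the limit problem and without any regularity assumption on the switching set. We also identify which solution of the law is selected. In particular, an arbitrarily small nonlinearity can change the angle by a fixed amount.

The structure of optimal initial data has been studied for homogeneous Neumann conditions in [11] and [10]. These papers, and [9] for related linear controls, obtain optimality conditions on the set where the control constraints are inactive. The regularity of switching sets is proved for elliptic bilinear problems in [4] and, in much greater generality, in [7]. These works do not consider the contact with $\Gamma$, and we know of no earlier result on this angle. Second order theory for bang-bang controls commonly starts from a $C^1$ switching function with a nondegenerate zero set (see [5]). Remark 2.3 shows that such an assumption may be impossible up to $\Gamma$.

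Tangential contact with a Dirichlet boundary is known for problems of obstacle type [13], for a different reason. A stationary problem with a discontinuous Neumann datum and the same critical scaling as ours is among those treated in [1]. We borrow from Andersson, Shahgholian and Weiss [2] the idea of following a polynomial part of the solution from one scale to the next. Here, however, the limit problem is nonlocal, and the polynomial part stays bounded in the oblique and tangential cases. These cases rest on two Liouville theorems, proved in Section 5.

## 2 Setting of the problem. Main results.

Throughout, $\Omega$ is a bounded domain in $\mathbb R^N$ ($N\ge2$) of class $C^{2,\beta}$, $0<\beta<1$, with boundary $\Gamma$ and outward unit normal $n$. We set $Ay=-\operatorname{div}(a\nabla y)$ and $\partial y/\partial n_A=an\cdot\nabla y$. The matrix $a$ is symmetric, positive definite and of class $C^{1,\beta}$ on $\overline\Omega$.

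### 2.1 Notation.

We write $Q=\Omega\times]0,T[$, $\Sigma=\Gamma\times]0,T[$, $\mathbb H=\{x=(x',x_N)\mid x_N>0\}$ and $B_r^+=\{x\in\mathbb H\mid |x|<r\}$. We identify $\partial\mathbb H$ with $\mathbb R^{N-1}$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. The letters $C,c$ denote various positive constants.

For each $s\in\Gamma$ we fix a $C^2$ diffeomorphism $\Psi_s$ from $\overline{B^+_{r_0}}$ onto a neighbourhood of $s$ in $\overline\Omega$, which sends the flat part into $\Gamma$. We require that $\Psi_s(0)=s$ and that $L_s=D\Psi_s(0)$ satisfies $L_sL_s^T=a(s)$. The radius $r_0$ and the bounds on $\Psi_s^{\pm1}$ are taken independent of $s$. Since $L_s^Tn$ is a negative multiple of $e_N$, we have
$$L_se_N=-\gamma(s)\,a(s)n(s),\qquad \gamma=(an\cdot n)^{-1/2},\tag{1}$$
and the surface Jacobian of $\Psi_s$ at $0$ is $\gamma(s)|\det L_s|$. For functions $w$ on $\Omega$ and $W$ on $\mathbb H$ we set
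$$w_{s,\tau}(x)=w(\Psi_s(e^{-\tau}x)),\qquad W_\tau(x)=W(e^{-\tau}x).$$

### 2.2 The control problem.

The state equation is
$$\frac{\partial y}{\partial t}+Ay+f(x,t,y,u)=0\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+g(s,t,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=w\ \text{ in }\Omega.\tag{2}$$
Problem $(P)$ consists in minimizing
$$J=\int_QF(x,t,y,u)\,dxdt+\int_\Sigma G(s,t,y,v)\,dsdt+\int_\Omega\{\ell_0(x,y(x,T))+\ell_1(x,w)\}\,dx$$
over measurable controls $u,v,w$ with values in $K_U,K_V,K_W$. Our assumptions are as follows.

**(A1)** - The sets $K_U,K_V,K_W\subset\mathbb R$ are nonempty and compact, and $\{0,1\}\subset K_W$. The function $\ell_1$ is continuous, and Lipschitz in $x\in\overline\Omega$ uniformly for $w\in K_W$.

**(A2)** - The functions $f,F,\ell_0$ and their derivatives in $y$ are measurable in $(x,t)$, continuous in the other variables, and bounded when $y$ remains bounded. Moreover $f'_y$ is bounded from below.

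**(A3)** - The functions $g,G,g'_y,G'_y$ are continuous on $\overline\Sigma\times\mathbb R^2$ and bounded when $y$ remains bounded. Moreover $g'_y$ is bounded from below.

We use the following facts from [12] (Theorems 2.1 and 3.1, Proposition 3.3). For admissible controls $(\bar u,\bar v,\bar w)$, equation (2) has a unique bounded weak solution $\bar y$, continuous on $\overline\Omega\times]0,T]$. The adjoint equation
$$-\frac{\partial p}{\partial t}+Ap=F'_y-pf'_y\ \text{ in }Q,\qquad \frac{\partial p}{\partial n_A}=G'_y-pg'_y\ \text{ on }\Sigma,\qquad p(T)=\ell'_{0y}\ \text{ in }\Omega,\tag{3}$$
with derivatives evaluated along $(\bar y,\bar u,\bar v)$, has a unique bounded weak solution $\bar p$, continuous on $\overline\Omega\times[0,T[$. The bounds on $\bar y$ and $\bar p$ depend on the nonlinearities only through the bounds in (A1)-(A3). Finally, with $H_\Sigma=G-pg$, every solution of $(P)$ satisfies
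$$H_\Sigma(s,t,\bar y,\bar v,\bar p)=\min_{v\in K_V}H_\Sigma(s,t,\bar y,v,\bar p)\quad\text{a.e. on }\Sigma,\tag{4}$$
$$\ell_1(x,\bar w(x))+\bar p(x,0)\bar w(x)=\min_{w\in K_W}\{\ell_1(x,w)+\bar p(x,0)w\}\quad\text{a.e. in }\Omega.\tag{5}$$
We call *extremal* any admissible quadruple satisfying (4) and (5). Its *minimized boundary Hamiltonian* at $s\in\Gamma$ is the Lipschitz function
$$h_s(y)=\min_{v\in K_V}H_\Sigma(s,0,y,v,\bar p(s,0)),\qquad 0\le y\le1.$$

### 2.3 Contact angles.

For $\theta\in[0,\pi]$ and a unit vector $\nu\in\mathbb R^{N-1}$, let $W_{\theta,\nu}$ be the characteristic function of the wedge $\{x\in\mathbb H\mid x_N\cos\theta<x'\cdot\nu\sin\theta\}$, which has opening $\theta$.

**Definition 2.1.** A control $w$ has *contact angle* $\theta$ at $s\in\Gamma$ if every sequence $\tau_j\to\infty$ has a subsequence along which $w_{s,\tau_j}\to W_{\theta,\nu}$ in $L^1_{loc}(\overline{\mathbb H})$ for some $\nu$.

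**Remark 2.1.** Suppose that $w$ is the characteristic function of $\{\psi<0\}$, where $\psi\in C^1(\overline\Omega)$, $\psi(s)=0$ and $\nabla\psi(s)\neq0$. Then $\theta$ is the usual angle, measured inside $\{w=1\}$ in the metric $a(s)^{-1}$. The values $0$ and $\pi$ correspond to tangential contact. The definition requires no regularity of the jump set, and $\nu$ may depend on the subsequence. Jumps between two other values reduce to jumps between $0$ and $1$ by an affine change of the state variable, which leaves $H_\Sigma$ unchanged.

For $\theta\in[0,\pi]$ and $\rho\in\mathbb R$ we set
$$Y_\theta(\rho)=\frac\theta\pi+2\sin\theta\int_0^\rho\varphi(z\sin\theta)\,\Phi(z\cos\theta)\,dz.\tag{6}$$
For $0<\theta<\pi$ this is an increasing diffeomorphism from $\mathbb R$ onto $]0,1[$ (see the Appendix). Hence, for $h$ Lipschitz on $[0,1]$, we can define
$$\Lambda(h,\theta)=\int_{\mathbb R}h'(Y_\theta(\rho))\,\rho\,\varphi(\rho)\,d\rho.\tag{7}$$

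### 2.4 The contact angle law.

**Theorem 2.1** *Assume (A1)-(A3), and let $(\bar y,\bar u,\bar v,\bar w)$ be an extremal. If $\bar w$ has contact angle $\theta\in]0,\pi[$ at $s\in\Gamma$, then*
$$\Lambda(h_s,\theta)\cos\theta=0\qquad\text{and}\qquad\Lambda(h_s,\theta)\le0.\tag{8}$$

**Corollary 2.1** *Under the assumptions of Theorem 2.1:*

*a) If $h_s$ is concave and not affine on $[0,1]$, then $\theta=\pi/2$.*

*b) The function $h_s$ cannot be convex on $[0,1]$ unless it is affine.*

*c) If $h_s$ is a polynomial of degree three with inflection point $\iota$, then either $\theta=\pi/2$, or $0<\iota<1$ and $\theta$ is the unique solution of*
$$\cos\theta\;\frac{\sqrt{1+\frac12\sin^2\theta}}{1+2\sin^2\theta}=\cos(\pi\iota).\tag{9}$$

**Remark 2.2.** If $g$ is affine in $y$ and $v$, and $G=(y-y_d)^2+G_0(v)$, then $h_s$ is strictly convex. Thus in a boundary tracking problem no jump of $\bar w$ reaches $\Gamma$ transversally. If $g$ and $G$ are affine in $y$ for each $v$, as when $v$ is a Robin coefficient and $G=G_0(v)$, then $h_s$ is concave.

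The next results concern problems of bang-bang type.

**(A4)** - We have $K_W\subset[0,1]$ and $\ell_1(x,w)=q(x)w$, with $q\in C^{1,\beta}(\overline\Omega)$.

In terms of the switching function $\sigma=q+\bar p(\cdot,0)$, condition (5) then reads
$$\bar w=1\ \text{ a.e. on }\{\sigma<0\},\qquad \bar w=0\ \text{ a.e. on }\{\sigma>0\}.\tag{10}$$
A *contact point* is a point $s\in\Gamma$ such that $\sigma(s)=0$.

**Theorem 2.2** *Assume (A1)-(A4). Let $s$ be a contact point of an extremal, and set $M_s(r)=\sup_{B_r^+}|\sigma\circ\Psi_s|$.*

*a) If $\Lambda(h_s,\pi/2)>0$, then $M_s(r)=O(r)$ as $r\to0$.*

*b) If $\Lambda(h_s,\pi/2)<0$, then either $M_s(r)=O(r)$, or*
$$M_s(r)\sim\sqrt{2/\pi}\;\gamma(s)\,|\Lambda(h_s,\pi/2)|\;r|\log r|.$$
*The second case occurs if and only if $\bar w$ has contact angle $\pi/2$ at $s$.*

**Remark 2.3.** Let $s$ be a contact point at which $h_s$ is convex or concave, and not affine. By Corollary 2.1 and Theorem 2.2, $\sigma$ cannot be of class $C^1$ up to $\Gamma$ near $s$ with a nonzero tangential gradient at $s$.

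### 2.5 Existence and selection of the angle.

We consider problems $(P_\varepsilon)$, $0<\varepsilon\le1$, in which only $g$ and $G$ depend on $\varepsilon$.

**(A5)** - We have
$$g=b(s)y+g_0(s,t,v)+\varepsilon g_1(s,t,y),\qquad G=G_0(s,t,v)+\varepsilon G_1(s,t,y).$$
Here $b\in C^{0,\beta}(\Gamma)$, and $g_1,G_1$ and their first three derivatives in $y$ are continuous on $\overline\Sigma\times\mathbb R$.

At a contact point we have $\bar p(s,0)=-q(s)$. Hence $h_s$ differs from $\varepsilon\hat h_s$ by an affine function, where
$$\hat h_s(y)=G_1(s,0,y)+q(s)g_1(s,0,y)$$
depends only on the data. We set
$$V_s(\theta)=-\Lambda(\hat h_s,\theta)\cos\theta.$$
By Lemma 6.1, $s\mapsto V_s$ is continuous with values in $C^1([0,\pi])$, and $V_s$ vanishes at $0$, $\pi/2$ and $\pi$.

Let $\varepsilon_j\to0$. For each $j$ consider an extremal of $(P_{\varepsilon_j})$, with initial control $w_j$ and switching function $\sigma_j$. We shall see that a subsequence of $(\sigma_j)_j$ always converges uniformly, and that the limit belongs to $C^1(\overline\Omega)$.

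**Theorem 2.3** *Assume (A1)-(A5), and suppose that $\sigma_j\to\sigma_0$ uniformly. Let $s_0\in\Gamma$ be a zero of $\sigma_0$ at which the tangential gradient of $\sigma_0$ is nonzero. Let $\theta_0\in]0,\pi[$ be the contact angle of $\{\sigma_0<0\}$ at $s_0$. Let $\theta_*$ be the limit at $+\infty$ of the solution of*
$$\theta'=V_{s_0}(\theta),\qquad\theta(0)=\theta_0,\tag{11}$$
*and suppose that $V'_{s_0}(\theta_*)<0$. For $s$ near $s_0$, denote by $\theta_*(s)$ the zero of $V_s$ near $\theta_*$.*

*Then $s_0$ has a neighbourhood $U$ in $\Gamma$ with the following property. For $j$ large enough, $U$ contains contact points of $w_j$, and at every such point $s$ the control $w_j$ has contact angle $\theta_*(s)$.*

**Remark 2.4.** If $\hat h_{s_0}''<0$ on $[0,1]$, the theorem applies for every $\theta_0$ and gives the angle $\pi/2$. If $\hat h''_{s_0}>0$ on $[0,1]$, it gives the angle $0$ when $\theta_0<\pi/2$, and the angle $\pi$ when $\theta_0>\pi/2$. In the proof, the slope of $\sigma_j$ at scale $r$ varies at a rate $O(\varepsilon_j)$ with respect to $\log r$. The change of angle therefore takes place at exponentially small distances from $\Gamma$.

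**Example 2.1.** Let $0\le\alpha<1/2$. We minimize $\int_\Omega(qw-y(T))\,dx$ over $0\le w\le1$, where
$$\frac{\partial y}{\partial t}=\Delta y\ \text{ in }Q,\qquad\frac{\partial y}{\partial n}=\varepsilon\,y(1-y)(y-\alpha)\ \text{ on }\Sigma,\qquad y(0)=w.$$
Optimal controls exist by the direct method. For $\varepsilon=0$ we have $\bar p=-1$, so the characteristic function of $\{q<1\}$ is optimal, and $\theta_0$ can be any angle. For $\varepsilon_j\to0$ we have $\sigma_0=q-1$, and $\hat h_s$ is cubic with $\iota=(1+\alpha)/3$. By Theorem 2.3 and formula (30), every acute angle $\theta_0$ is replaced, for small $\varepsilon>0$, by the solution of (9). This is about $57.4^\circ$ if $\alpha=1/4$. Every obtuse angle is replaced by $\pi$.

## 3 State and adjoint state near $\Gamma\times\{0\}$.

### 3.1 Technical results on the Neumann function.

Let $\mathcal G(x,z,t)$ be the Green function of $\partial_t+A$ with the condition $\partial/\partial n_A=0$. It is symmetric in $(x,z)$, its integral in $z$ is $1$, and
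$$|D_x^i\mathcal G(x,z,t)|\le Ct^{-(N+i)/2}e^{-c|x-z|^2/t}\qquad(i=0,1,2;\ x,z\in\overline\Omega;\ 0<t\le T),\tag{12}$$
see [6] and ([8], Chapter VI). The weak solution of the linear problem with bounded source $\phi$, bounded conormal derivative $k$ and bounded initial value $y_0$ is
$$y(x,t)=\int_\Omega\mathcal G(x,z,t)y_0\,dz+\int_0^t\!\!\int_\Omega\mathcal G(x,z,t-t')\phi\,dzdt'+\int_0^t\!\!\int_\Gamma\mathcal G(x,z,t-t')k\,dzdt'.\tag{13}$$
We denote by $E$ the Neumann heat kernel of $\mathbb H$. For $z\in\partial\mathbb H$ it equals $2(4\pi t)^{-N/2}e^{-|x-z|^2/4t}$.

**Lemma 3.1** *Let $s_j\in\Gamma$ and $r_j\to0$. The kernels*
$$E_j(x,z,t)=r_j^N|\det L_{s_j}|\;\mathcal G(\Psi_{s_j}(r_jx),\Psi_{s_j}(r_jz),r_j^2t)$$
*satisfy (12) on their domains, uniformly in $j$. Moreover $E_j\to E$ and $\nabla_xE_j\to\nabla_xE$ locally uniformly on $\overline{\mathbb H}\times\overline{\mathbb H}\times]0,\infty[$.*

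**Proof of Lemma 3.1.** The bounds follow from the chain rule, since $r_j\le(T/t)^{1/2}$ on the domain of $E_j$. Together with the symmetry and the equation for $\mathcal G$, they show that the $E_j$ are locally equi-Lipschitz and that $D^2_xE_j$ is locally bounded. Thus a subsequence converges, with its gradient in $x$, to some $E_\infty$.

Since $L_sL_s^T=a(s)$, the function $E_\infty(\cdot,z,\cdot)$ solves the heat equation with the Neumann condition. The kernel $E_\infty$ has Gaussian bounds and integral $1$ in $z$. For $\phi\in C_c(\mathbb H)$, the function $\int E_\infty\phi\,dz$ is therefore the unique bounded solution with initial value $\phi$. Hence $E_\infty=E$. □

For $k\in L^\infty(\Sigma)$ we set $\mathcal Pk(x)=\int_\Sigma\mathcal G(x,z,t)k(z,t)\,dzdt$.

**Lemma 3.2** *Let $\bar p$ solve (3), let $k=G'_y-\bar pg'_y$, and let $b\in C^{0,\beta}(\Gamma)$. Then $\bar p(\cdot,0)-\mathcal Pk$ and $\mathcal P(b\bar p)$ belong to $C^{1,\beta}(\overline\Omega)$, and*
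$$|\bar p(x,t)-\bar p(\tilde x,0)|\le C(|x-\tilde x|+\sqrt t)^\beta.\tag{14}$$
*The bounds are uniform with respect to the controls and, under (A5), to $\varepsilon$.*

**Proof of Lemma 3.2.** We apply (13) backward in time. At $t=0$, the contribution of $\bar p(T)$ is of class $C^2$. By (12), the increment over a distance $\delta$ of the gradient of the volume term is at most
$$C\int_0^T\min(t^{-1/2},\delta t^{-1})\,dt\le C\delta^\beta.$$
For $t\le T/2$, the same integral with $\delta=|x-\tilde x|+\sqrt t$ bounds the left side of (14). For $t>T/2$ it suffices to use that $\bar p$ is bounded.

The function $\mathcal P1$ has conormal derivative $1$ and satisfies $A\mathcal P1=-\int_\Gamma\mathcal G(\cdot,z,T)dz$. By elliptic Schauder theory it belongs to $C^2(\overline\Omega)$. Let $x\in\Omega$, let $s\in\Gamma$ be a nearest point, and set $d=|x-s|$. We subtract the constant $b(s)\bar p(s,0)$ from $b\bar p$. From (12), (14) and the inequality $|z-s|\le2|z-x|$ for $z\in\Gamma$, we get
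$$|D^2\mathcal P(b\bar p)(x)|\le C+C\int_0^Tt^{(\beta-3)/2}e^{-cd^2/t}dt\le Cd^{\beta-1}.$$
This implies the bound in $C^{1,\beta}(\overline\Omega)$. □

### 3.2 Convergence results.

Let $W\in L^\infty(\mathbb H)$ and $k\in L^\infty(\partial\mathbb H\times]0,\infty[)$. We define
$$Y[W](z,t)=\int_{\mathbb H}E(x,z,t)W(x)\,dx\qquad(z\in\partial\mathbb H),$$
$$\mathcal Rk(x)=\int_0^\infty\!\!\int_{\partial\mathbb H}\{E(x,z,t)-E(0,z,t)-1_{\{t>1\}}\,x\cdot\nabla_xE(0,z,t)\}\,k(z,t)\,dzdt.$$
Taylor's formula for $t>1$ gives $|\mathcal Rk(x)|\le C\|k\|_\infty(1+|x|^2)$. Moreover
$$\mathcal R1(x)=\int_0^\infty(\pi t)^{-1/2}(e^{-x_N^2/4t}-1)\,dt=-x_N.$$
If $0\le W\le1$ and $\kappa$ is a bounded Borel function on $[0,1]$, we set
$$\mathcal R_\kappa[W]=\mathcal R(\kappa(Y[W])),\qquad\mathcal D_\kappa[W]=\int_{\partial\mathbb H}z\,E(0,z,1)\,\kappa(Y[W](z,1))\,dz.$$
Since $\nabla_xE(0,z,t)=\frac z{2t}E(0,z,t)$, a change of scale gives
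$$\int_{e^{-2\tau}}^1\int_{\partial\mathbb H}\nabla_xE(0,z,t)\,\kappa(Y[W])\,dzdt=\int_0^\tau\mathcal D_\kappa[W_{\tau'}]\,d\tau'.\tag{15}$$
For wedges with $0<\theta<\pi$, Lemma 6.1 gives
$$Y[W_{\theta,\nu}](z,t)=Y_\theta\big(z\cdot\nu/\sqrt{2t}\big),\qquad\mathcal D_{h'}[W_{\theta,\nu}]=\sqrt{2/\pi}\,\Lambda(h,\theta)\,\nu.\tag{16}$$

We now split $\mathcal Pk$, at the scale $e^{-\tau}$, into a linear part and a remainder. For $k\in L^\infty(\Sigma)$, $s\in\Gamma$ and $\tau$ large, we set
$$\xi_k(s,\tau)=L_s^T\int_{e^{-2\tau}}^T\int_\Gamma\nabla_x\mathcal G(s,z,t)k(z,t)\,dzdt,$$
$$R_k(s,\tau,x)=e^\tau\{(\mathcal Pk)_{s,\tau}(x)-\mathcal Pk(s)\}-\xi_k(s,\tau)\cdot x.$$

**Proposition 3.1** *a) We have $\xi_k\cdot e_N=0$, $|\partial_\tau\xi_k|\le C\|k\|_\infty$ and $|R_k|\le C\|k\|_\infty(1+|x|^2)$.*

*b) Let $s_j\to s$ and $r_j=e^{-\tau_j}\to0$. Let $(k_j)_j$ be bounded in $L^\infty(\Sigma)$, and suppose that $k_j(\Psi_{s_j}(r_jz),r_j^2t)\to k_\infty(z,t)$ a.e. Then, for all $x\in\mathbb H$ and $\tau\in\mathbb R$,*
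$$R_{k_j}(s_j,\tau_j,x)\to\gamma(s)\,\mathcal Rk_\infty(x),$$
$$\xi_{k_j}(s_j,\tau_j+\tau)-\xi_{k_j}(s_j,\tau_j)\to\gamma(s)\int_{e^{-2\tau}}^1\int_{\partial\mathbb H}\nabla_xE(0,z,t)\,k_\infty\,dzdt.$$

**Proof of Proposition 3.1.** The first assertion follows from (1) and the boundary condition for $\mathcal G$. The second follows from $\int_\Gamma|\nabla_x\mathcal G|dz\le C/t$.

Set $r=e^{-\tau}$. The part of $\Gamma$ outside the chart contributes $O(r\|k\|_\infty(1+|x|^2))$ to $R_k$. After rescaling, the remaining part is the integral defining $\mathcal R$, with $E$ replaced by the kernel of Lemma 3.1. It carries a bounded Jacobian factor, which tends to $\gamma(s)$. The expression in braces is bounded by
$$Ct^{-N/2}\big(e^{-c|x-z|^2/t}+e^{-c|z|^2/t}\big)\ \text{ if }t<1,\qquad C|x|^2t^{-N/2-1}\int_0^1e^{-c|\lambda x-z|^2/t}d\lambda\ \text{ if }t>1.$$
The integral of this bound in $(z,t)$ is at most $C(1+|x|^2)$. This proves (a). The first limit in (b) follows from Lemma 3.1 and dominated convergence. The second is obtained in the same way, the rescaled time remaining in a compact subset of $]0,\infty[$. □

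Consider a function $\sigma=\psi+\varepsilon\mathcal Pk$, with $\psi\in C^{1,\beta}(\overline\Omega)$. We call
$$\xi(\tau)=(\zeta(\tau),\eta)=L_s^T\nabla\psi(s)+\varepsilon\,\xi_k(s,\tau)\in\mathbb R^{N-1}\times\mathbb R$$
its *slope* at $s$. By Proposition 3.1, the normal component $\eta=-\gamma\,\partial\psi/\partial n_A(s)$ does not depend on $\tau$, and $|\zeta'|\le C\varepsilon\|k\|_\infty$. Moreover
$$e^\tau\{\sigma_{s,\tau}(x)-\sigma(s)\}=\xi(\tau)\cdot x+\varepsilon R_k(s,\tau,x)+O\big(e^{-\beta\tau}|x|^{1+\beta}\|\psi\|_{C^{1,\beta}}\big).\tag{17}$$

**Proposition 3.2** *Let $y_j$ be states with initial controls $w_j$, for $(P)$ or for problems $(P_{\varepsilon_j})$. Let $s_j\in\Gamma$ and $r_j=e^{-\tau_j}\to0$. If $(w_j)_{s_j,\tau_j}\to W$ weakly star on bounded sets, then*
$$y_j(\Psi_{s_j}(r_jz),r_j^2t)\to Y[W](z,t)\qquad\text{for all }z\in\partial\mathbb H,\ t>0.$$

**Proof of Proposition 3.2.** We use (13) at time $r_j^2t$. The terms $f$ and $g$ are uniformly bounded, so the last two integrals are $O(r_j)$. The first converges to $Y[W](z,t)$ by Lemma 3.1 and the Gaussian bound. □

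## 4 Proof of Theorems 2.1 and 2.2.

We fix an extremal and a point $s\in\Gamma$. We set $k=G'_y-\bar pg'_y$ and $\lambda(\theta)=\sqrt{2/\pi}\,\gamma(s)\Lambda(h_s,\theta)$. We denote by $\xi$ the slope at $s$ of $\bar p(\cdot,0)$, or that of $q+\bar p(\cdot,0)$ when (A4) holds. By Lemma 3.2, both functions have the form $\psi+\mathcal Pk$.

**Proposition 4.1** *Suppose that $\tau_j\to\infty$ and $\bar w_{s,\tau_j}\to W_{\theta,\nu}$ in $L^1_{loc}$, with $0<\theta<\pi$. Then, for every $\tau\in\mathbb R$,*
$$\xi(\tau_j+\tau)-\xi(\tau_j)\to\lambda(\theta)\,\tau\,\nu.$$
*If moreover $|\xi(\tau_j)|\to\infty$ and $\xi(\tau_j)/|\xi(\tau_j)|\to-\nu$, then*
$$|\xi(\tau_j+\tau)|-|\xi(\tau_j)|\to-\lambda(\theta)\,\tau.\tag{18}$$

**Proof of Proposition 4.1.** By Proposition 3.2, the rescaled traces of $\bar y$ converge to $Y=Y[W_{\theta,\nu}]$. Those of $\bar p$ converge to $\bar p(s,0)$. Since $Y_\theta$ is a diffeomorphism, (16) shows that $h_s$ is differentiable at $Y(z,t)\in]0,1[$ for a.e. $(z,t)$.

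Fix such a point at which the rescaled condition (4) holds for every $j$. Let $v$ be a cluster value of the rescaled boundary controls at this point. By (4) and continuity, the nonnegative function
$$y\longmapsto H_\Sigma(s,0,y,v,\bar p(s,0))-h_s(y)$$
vanishes at $Y(z,t)$. Its derivative therefore vanishes there too. Since $k=\partial_yH_\Sigma$ and $v$ is an arbitrary cluster value, the rescalings of $k$ converge a.e. to $h_s'(Y)$.

Proposition 3.1, (15) and (16) now give the first limit. Then (18) follows by expanding the norm. □

**Proof of Theorem 2.1.** We suppose that $\lambda(\theta)\ne0$, and we show that $\theta=\pi/2$ and $\lambda(\theta)<0$. Since $\tau$ is arbitrary in Proposition 4.1, $\xi$ is unbounded. We choose $\tau_j\to\infty$ such that $|\xi(\tau_j)|\to\infty$ and $|\xi(\tau)|\le|\xi(\tau_j)|$ for $\tau\le\tau_j$. Along a subsequence,
$$\bar w_{s,\tau_j}\to W=W_{\theta,\nu},\qquad\xi(\tau_j)/|\xi(\tau_j)|\to\hat\xi.$$
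Since $\eta$ is constant, $\hat\xi_N=0$.

We write (5) at two points, each time with the value of $\bar w$ at the other point as competitor. Adding the two inequalities and using (A1), we get
$$(\bar p(x,0)-\bar p(\tilde x,0))(\bar w(x)-\bar w(\tilde x))\le C|x-\tilde x|\quad\text{for a.e. }x,\tilde x\in\Omega.$$
We rescale, use (17), divide by $|\xi(\tau_j)|$ and pass to the limit. This gives
$$(W(x)-W(\tilde x))\;\hat\xi\cdot(x-\tilde x)\le0\quad\text{for a.e. }x,\tilde x\in\mathbb H.$$
The wedge and its complement are cones with nonempty interior. Hence $\hat\xi\cdot x\le0$ on the wedge and $\hat\xi\cdot x\ge0$ on its complement. As $\hat\xi_N=0$, this means that $\theta=\pi/2$ and $\hat\xi=-\nu$. Finally, (18) with $\tau=-1$ and the choice of $\tau_j$ give $\lambda(\theta)\le0$. □

**Proof of Theorem 2.2.** By (17) we have $e^\tau M_s(e^{-\tau})=|\xi(\tau)|+O(1)$. Let $(\tau_j)_j$ be any sequence such that $|\xi(\tau_j)|\to\infty$. Along a subsequence, $\xi(\tau_j)/|\xi(\tau_j)|\to-\nu$ with $\nu\in\mathbb R^{N-1}$. By (10) and (17), $\bar w_{s,\tau_j}\to W_{\pi/2,\nu}$. Thus (18) holds with $\lambda=\lambda(\pi/2)$.

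a) If $\xi$ were unbounded, the choice of $\tau_j$ made in the previous proof would give $\lambda\le0$.

b) By (18), there exists $C_1$ such that $|\xi(\tau)|\ge C_1$ implies $|\xi(\tau+1)|\ge|\xi(\tau)|+|\lambda|/2$. Since $\xi'$ is bounded, either $\xi$ is bounded or $|\xi(\tau)|\to\infty$. In the second case the contact angle is $\pi/2$. Moreover $|\xi(\tau+1)|-|\xi(\tau)|\to|\lambda|$, so that $|\xi(\tau)|\sim|\lambda|\tau$. Conversely, if the contact angle is $\pi/2$, then $\xi$ is unbounded by Proposition 4.1. □

## 5 Proof of Theorem 2.3.

### 5.1 Estimates in the half-space.

For $\mu\in\mathbb R^{N-1}$ we set $l_\mu(x)=x_N-\mu\cdot x'$, and we denote by $\chi_\mu$ the characteristic function of $\{x\in\mathbb H\mid l_\mu(x)<0\}$. Thus $\chi_{\nu\tan\theta}=W_{\theta,\nu}$ for $\theta<\pi/2$. We also set
$$\mathcal Lk(x)=\int_0^1\!\!\int_{\partial\mathbb H}E(x,z,t)k\,dzdt,\qquad\mathcal T(\phi)=\int_{\mathbb H}\phi\,\min(|x|^{1-N},|x|^{-1-N})\,dx,$$
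$$\mathcal E(W,\mu)=\Big(\int_{B_1^+}|W-\chi_\mu|\,|l_\mu|\,dx\Big)^{1/2}.$$
We shall use the inequality
$$\Big(\int_{\mathbb R}\phi(\rho)\,d\rho\Big)^2\le4\int_{\mathbb R}\phi(\rho)|\rho-\rho_0|\,d\rho\qquad(0\le\phi\le1).\tag{19}$$
It holds because, for a given mass, the right side is smallest when $\phi$ is the characteristic function of an interval centered at $\rho_0$.

**Lemma 5.1** *Let $\phi:\mathbb H\to[0,1]$ be measurable, and let $|k|\le Y[\phi]$. Then*
$$|\mathcal Rk(x)-\mathcal Lk(x)|\le C(1+|x|)^{N+3}\mathcal T(\phi),\qquad Y[\phi](z,1)\le C(1+|z|)^{N+1}\mathcal T(\phi).\tag{20}$$
*If $\phi=0$ on $B_2^+$, then $|\mathcal Lk|\le C\mathcal T(\phi)$ on $B_1^+$. Moreover, for $\mu\neq0$,*
$$\int_0^\infty\!\!\int_{\partial\mathbb H}Y[\phi]^2\le\frac C{|\mu|}\int_{\mathbb H}\phi\,|l_\mu|,\qquad\int_0^\infty\!\!\int_{\partial\mathbb H}Y[\phi]^3\le C\int_{\mathbb H}\phi\,x_N.\tag{21}$$
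*The constants depend only on $N$.*

**Proof of Lemma 5.1.** a) Set $d(x,\tilde x)=|x'-\tilde x'|+x_N+\tilde x_N\ge|x-\tilde x|$. Convolving Gaussians, we get
$$\int_{\partial\mathbb H}|D^i_xE(x,z,t)|\,E(\tilde x,z,t)\,dz\le Ct^{-(N+1+i)/2}e^{-c\,d(x,\tilde x)^2/t}\qquad(i=0,2).\tag{22}$$
Hence $|\mathcal Rk(x)-\mathcal Lk(x)|$ is bounded by the integral of $\phi(\tilde x)$ against
$$C\int_0^1t^{-(N+1)/2}e^{-c|\tilde x|^2/t}dt+C|x|^2\sup_{0\le\lambda\le1}\int_1^\infty t^{-(N+3)/2}e^{-c|\lambda x-\tilde x|^2/t}dt.$$
The first term is at most $C\min(|\tilde x|^{1-N},|\tilde x|^{-1-N})$. The second is at most $C(1+|x|)^{N+3}(1+|\tilde x|)^{-N-1}$. This proves the first estimate in (20), and the second is immediate. The assertion on $\mathcal Lk$ follows from (22), since $d(x,\tilde x)\ge|\tilde x|/2$ when $|x|\le1$ and $|\tilde x|\ge2$.

b) We may take $\mu=|\mu|e_1$. We write $x=(x_1,x'',x_N)$, where $x''$ is absent if $N=2$, and we set $\bar\phi(x'',x_N)=\int\phi\,dx_1$. Integrating (22) in $t$ gives
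$$\iint Y[\phi]^2\le C\iint\frac{\bar\phi(x'',x_N)\,\bar\phi(\tilde x'',\tilde x_N)}{(|x''-\tilde x''|+x_N+\tilde x_N)^{N-1}}.$$
The integral of this kernel over $x''\in\mathbb R^{N-2}$ is $C/(x_N+\tilde x_N)$. By Young's inequality in $x''$ and Hilbert's inequality in $x_N$, the right side is at most $C\int\bar\phi^2$. Finally, (19) gives $\bar\phi^2\le4|\mu|^{-1}\int\phi|l_\mu|dx_1$.

c) Set $m(x')=\int_0^\infty\phi\,dx_N$. The function $Y[\phi](\cdot,t)$ is the convolution of a probability density on $\mathbb R^{N-1}$ with
$$\int_0^\infty\phi(x',x_N)(\pi t)^{-1/2}e^{-x_N^2/4t}dx_N\le\min(1,m(x')t^{-1/2}).$$
By Jensen's inequality, $\iint Y[\phi]^3\le3\int m^2dx'$. We conclude with (19). □

**Lemma 5.2** *For $W:\mathbb H\to[0,1]$ and $\mu,\tilde\mu\in\mathbb R^{N-1}$, we have*
$$\int_{B_1^+}|W-\chi_\mu|\le C\mathcal E(W,\mu),\qquad\mathcal E(W,\tilde\mu)\le C\big(\mathcal E(W,\mu)+|\mu-\tilde\mu|\big),$$
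$$\mathcal T(|W-\chi_\mu|)\le C\int_{\mathbb R}e^{-|\tau|}\,\mathcal E(W_\tau,\mu)\,d\tau.$$

**Proof of Lemma 5.2.** The first estimate follows from (19) in $x_N$ and the Cauchy-Schwarz inequality in $x'$. On $B_1^+$ we have
$$|W-\chi_{\tilde\mu}||l_{\tilde\mu}|\le|W-\chi_\mu|(|l_\mu|+|\mu-\tilde\mu|)+|\chi_\mu-\chi_{\tilde\mu}||\mu-\tilde\mu|,$$
which gives the second. For the third, Fubini's theorem yields
$$\mathcal T(\phi)\le C\int_0^\infty\min(r,r^{-1})\Big(r^{-N}\int_{B_r^+}\phi\Big)\frac{dr}r,$$
and we apply the first estimate at each scale. □

### 5.2 Two Liouville theorems.

Let $\kappa\in C^2([0,1])$ satisfy $\kappa(0)=0$ and $\|\kappa\|_{C^2}\le M$, and let $\varepsilon>0$. We consider pairs $(W,\zeta)$, with $W:\mathbb H\to[0,1]$ measurable and $\zeta\in C^1(\mathbb R;\mathbb R^{N-1})$, such that for every $\tau\in\mathbb R$
$$\begin{gathered}\zeta'(\tau)=\varepsilon\mathcal D_\kappa[W_\tau],\qquad W_\tau=1\ \text{ a.e. on }\{\sigma^\tau<0\},\qquad W_\tau=0\ \text{ a.e. on }\{\sigma^\tau>0\},\\ \text{where}\quad\sigma^\tau(x)=x_N+\zeta(\tau)\cdot x'+\varepsilon\mathcal R_\kappa[W_\tau](x).\end{gathered}\tag{23}$$
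In this subsection the constants depend only on $N$ and $M$. By (16), there is a function $\lambda_\kappa$ such that $\mathcal D_\kappa[\chi_{m\nu}]=\lambda_\kappa(m)\nu$ for $m>0$ and $|\nu|=1$.

**Proposition 5.1** *(Oblique contact). Suppose that $2/M\le m_*\le M$ and $\lambda_\kappa(m_*)=0$, and that $|\lambda_\kappa(m)|\ge|m-m_*|/M$ for $|m-m_*|\le1/M$. There exists $\delta_0=\delta_0(N,M)>0$ with the following property. If $\varepsilon\le\delta_0$ and $(W,\zeta)$ solves (23) with $\sup_\tau\big||\zeta(\tau)|-m_*\big|\le\delta_0$, then $W=\chi_{m_*\nu}$ for some unit vector $\nu$.*

**Proof of Proposition 5.1.** a) We first study $\mathcal R_\kappa[\chi_{m_*\nu}]$. Since $\lambda_\kappa(m_*)=0$, the gradient term in the definition of $\mathcal R$ has zero integral in $z$ for every $t$. Hence $\mathcal R_\kappa[\chi_{m_*\nu}]$ is a function of $(x'\cdot\nu,x_N)$ which is homogeneous of degree one. On $\{l_{m_*\nu}=0\}$ it equals $\alpha\,x'\cdot\nu$, where $\alpha$ does not depend on $\nu$ and $|\alpha|\le C$.

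On the unit half-circle of the variables $(x'\cdot\nu,x_N)$, the function $l_{m_*\nu}$ has a single zero. This zero is simple, and it lies at distance at least $c$ from $\partial\mathbb H$. The gradient of $\mathcal R_\kappa[\chi_{m_*\nu}]$ is therefore bounded by $C$ near it. By homogeneity,
$$|\mathcal R_\kappa[\chi_{m_*\nu}](x)-\alpha\,x'\cdot\nu|\le C|l_{m_*\nu}(x)|\quad\text{on }\mathbb H.\tag{24}$$

b) We set $\nu(\tau)=-\zeta/|\zeta|$ and $\mu(\tau)=(|\zeta|-\varepsilon\alpha)\nu$. We introduce the finite quantities
$$S_1=\sup_\tau\mathcal E(W_\tau,\mu(\tau)),\quad S_2=\sup_\tau|\mu'|,\quad S_3=\sup_\tau\big||\mu|-m_*\big|,\quad S=S_1+S_2+S_3.$$
For $\delta_0$ small we have $S_3\le1/M$, $|\mu|\ge1/M$ and $|\mu'|\le C|\zeta'|$.

Fix $\tau$. Write $\mu=\mu(\tau)$, $\nu=\nu(\tau)$, $\phi=|W_\tau-\chi_\mu|$, $\phi_*=|W_\tau-\chi_{m_*\nu}|$ and $\mathcal E=\mathcal E(W_\tau,\mu)$. By Lemma 5.2,
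$$\mathcal E(W_{\tau+\tau'},\mu)\le C(S_1+|\tau'|S_2),\qquad\mathcal E(W_{\tau+\tau'},m_*\nu)\le C(1+|\tau'|)S.$$
Consequently
$$\mathcal T(\phi)\le C(S_1+S_2),\qquad\mathcal T(\phi_*)\le CS,\qquad\int_{B_2^+}\phi_*|l_{m_*\nu}|\le CS^2.\tag{25}$$

c) By the definition of $\mu$,
$$\sigma^\tau-l_\mu=\varepsilon\{\mathcal R_\kappa[\chi_{m_*\nu}]-\alpha\,x'\cdot\nu\}+\varepsilon\{\mathcal R_\kappa[W_\tau]-\mathcal R_\kappa[\chi_{m_*\nu}]\}.$$
We have $|\kappa(Y[W_\tau])-\kappa(Y[\chi_{m_*\nu}])|\le MY[\phi_*]$. Thus (24), (25) and Lemma 5.1 give
$$|\sigma^\tau-l_\mu|\le C\varepsilon\big(|l_\mu|+S+\mathcal LY[\phi_*1_{B_2^+}]\big)\quad\text{on }B_1^+.$$
By the first inequality in (21), applied with $\mu$ and with $m_*\nu$,
$$\int_{B_1^+}\phi\;\mathcal LY[\phi_*1_{B_2^+}]=\int_0^1\!\!\int_{\partial\mathbb H}Y[\phi1_{B_1^+}]\,Y[\phi_*1_{B_2^+}]\le C\mathcal ES.$$
On the other hand, (23) gives $(W_\tau-\chi_\mu)\sigma^\tau\le0$, while $(W_\tau-\chi_\mu)l_\mu=\phi|l_\mu|$. Therefore
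$$\mathcal E^2\le\int_{B_1^+}\phi\,|\sigma^\tau-l_\mu|\le C\varepsilon(\mathcal E^2+\mathcal ES),$$
and so $S_1\le C\varepsilon S$. By (20) and (25),
$$|\zeta'|=\varepsilon|\mathcal D_\kappa[W_\tau]-\mathcal D_\kappa[\chi_{m_*\nu}]|\le C\varepsilon\mathcal T(\phi_*)\le C\varepsilon S,$$
so that $S_2\le C\varepsilon S$. For $\delta_0$ small we obtain
$$S_1+S_2\le C\varepsilon S_3.\tag{26}$$

d) We have $|\mu|'=|\zeta|'=-\varepsilon\,\nu\cdot\mathcal D_\kappa[W_\tau]$. Comparing now $W_\tau$ with $\chi_\mu$, we deduce from (20), (25) and (26) that
$$\big|\,\varepsilon^{-1}|\mu|'+\lambda_\kappa(|\mu|)\big|\le C\mathcal T(\phi)\le C\varepsilon S_3.$$
The function $|\mu|-m_*$ is bounded and of class $C^1$ on $\mathbb R$. Hence there is a sequence along which its absolute value tends to $S_3$ and its derivative tends to $0$. Along this sequence we get $S_3/M\le C\varepsilon S_3$.

For $\delta_0$ small it follows that $S_3=0$, and then $S_1=S_2=0$ by (26). Thus $\mu$ is constant, $|\mu|=m_*$, and $W=\chi_\mu$. □

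The constant in the first inequality of (21) blows up as $\mu\to0$. The tangential case therefore needs a different argument.

**Proposition 5.2** *(Tangential contact). Suppose that $\kappa'(0)\ge1/M$. There exists $\delta_0=\delta_0(N,M)>0$ with the following property. If $\varepsilon\le\delta_0$ and $(W,\zeta)$ solves (23) with $\sup_\tau|\zeta(\tau)|\le\delta_0$, then $W=0$.*

**Proof of Proposition 5.2.** a) We set
$$I(\tau)=\mathcal E(W_\tau,0)^2=\int_{B_1^+}W_\tau\,x_N,\qquad I^*(\tau)=\int_{\mathbb R}e^{-|\tau'|}I(\tau+\tau')\,d\tau',$$
and $\varpi(x)=(1+|x|)^{-N-2}$. The function $I$ is bounded and Lipschitz. By Lemma 5.2, and by the identity $\int_{B_r^+}W_\tau x_N=r^{N+1}I(\tau-\log r)$, we have
$$\mathcal T(W_\tau)^2+\int_{\mathbb H}W_\tau\,\varpi\,x_N\le CI^*(\tau).\tag{27}$$

b) A Gaussian integration gives
$$\int_{\partial\mathbb H}zE(0,z,1)E(x,z,1)\,dz=x'\omega(x),\qquad\omega(x)=c_Ne^{-|x'|^2/8-x_N^2/4},\quad c_N>0.$$
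Since $|\kappa(Y)-\kappa'(0)Y|\le MY^2$, it follows from (20) and (27) that
$$\Big|\mathcal D_\kappa[W_\tau]-\kappa'(0)\int_{\mathbb H}W_\tau\,x'\omega\Big|\le CI^*(\tau).$$
By (23) we have $W_\tau\sigma^\tau\le0$. Hence
$$\zeta\cdot\int_{\mathbb H}W_\tau\,x'\omega\le-cI(\tau)-\varepsilon\int_{\mathbb H}W_\tau\,\omega\,\mathcal R_\kappa[W_\tau].$$
As $\kappa'(0)\ge0$, we have $\kappa(Y)\ge-MY^2$. With (20), this yields
$$-\int_{\mathbb H}W_\tau\,\omega\,\mathcal R_\kappa[W_\tau]\le C\mathcal T(W_\tau)^2+M\int_0^1\!\!\int_{\partial\mathbb H}Y[W_\tau\omega]\,Y[W_\tau]^2.$$
For $t\le1$, the inequalities $\omega\le C\varpi^3$ and $(\varpi(x)/\varpi(z))^{\pm1}\le(1+|x-z|)^{N+2}$ imply
$$\omega(x)E(x,z,t)\le C\varpi(z)^2\varpi(x)E(x,z,2t),\qquad\varpi(z)E(x,z,t)\le C\varpi(x)E(x,z,2t).$$
The last integrand is thus at most $C\,Y[W_\tau\varpi](z,2t)^3$. By the second inequality in (21) and by (27), its integral is at most $CI^*(\tau)$. Collecting these estimates, we obtain
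$$\frac1{2\varepsilon}\,\frac d{d\tau}|\zeta|^2=\zeta\cdot\mathcal D_\kappa[W_\tau]\le-cI+C\delta_0I^*.\tag{28}$$

c) We choose $\delta_0$ so that $2C\delta_0<c$ in (28). Since $\zeta$ is bounded and $\int_{-\tau}^\tau I^*\le2\int_{-\tau}^\tau I+C$, inequality (28) shows that $I$ is integrable on $\mathbb R$. Being Lipschitz, $I$ tends to $0$ at $\pm\infty$. Hence, as $\tau\to\pm\infty$, we have $W_\tau\to0$ in $L^1_{loc}$, and $\mathcal R_\kappa[W_\tau]\to0$ by dominated convergence.

Let $\hat\zeta$ be a cluster value of $\zeta$ at $\pm\infty$. Passing to the limit in $(1-W_\tau)\sigma^\tau\ge0$ gives $x_N+\hat\zeta\cdot x'\ge0$ on $\mathbb H$, so that $\hat\zeta=0$. We can now integrate (28) over $\mathbb R$, which gives $(c-2C\delta_0)\int_{\mathbb R}I\le0$. Thus $I=0$ and $W=0$. □

### 5.3 End of the proof of Theorem 2.3.

Let $y_j$ and $p_j$ be the state and the adjoint state of the $j$-th extremal. By Lemma 3.2,
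$$\sigma_j=\psi_j+\varepsilon_j\mathcal Pk_j,\qquad k_j=G'_{1y}(\cdot,y_j)-p_j\,g'_{1y}(\cdot,y_j),$$
where $(\psi_j)_j$ is bounded in $C^{1,\beta}(\overline\Omega)$ and $(k_j)_j$ is bounded in $L^\infty(\Sigma)$. This proves the compactness announced before the theorem, and shows that $\psi_j\to\sigma_0$ in $C^1(\overline\Omega)$. Since $\sigma_0$ changes sign in every connected neighbourhood of $s_0$ in $\Gamma$, such a neighbourhood contains contact points for $j$ large.

The change of variable $y\mapsto1-y$ replaces $\sigma$ by $-\sigma$ and $\theta$ by $\pi-\theta$. Since $Y_{\pi-\theta}(\rho)=1-Y_\theta(-\rho)$, it replaces $V_s(\theta)$ by $-V_s(\pi-\theta)$. We may therefore suppose that $\theta_0\le\pi/2$, and then $\theta_*\le\pi/2$.

Set $(\zeta_0,\eta_0)=L_{s_0}^T\nabla\sigma_0(s_0)$, so that $\zeta_0\ne0$ and $\eta_0=|\zeta_0|\cot\theta_0\ge0$. For a contact point $s$ of $w_j$, let $(\zeta(\tau),\eta)$ be the slope of $\sigma_j$ at $s$. Then $|\zeta'|\le C\varepsilon_j$. Moreover, for fixed $\tau$, we have $\eta\to\eta_0$ and $|\zeta(\tau)|\to|\zeta_0|$ as $j\to\infty$ and $s\to s_0$.

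i) *Motion of the slope.* For $\rho\in]0,\infty]$ we set
$$\vartheta(\rho)=\operatorname{arccot}(\eta_0/\rho),\qquad\lambda_0(\rho)=\sqrt{2/\pi}\,\gamma(s_0)\,\Lambda(\hat h_{s_0},\vartheta(\rho)).$$
Let $K$ be a compact subset of $]0,\infty]$. We claim that
$$\varepsilon_j^{-1}\big(|\zeta(\tau+1)|-|\zeta(\tau)|\big)+\lambda_0(|\zeta(\tau)|)\to0\tag{29}$$
as $(j,s,\tau)\to(\infty,s_0,\infty)$ with $|\zeta(\tau)|\in K$.

It suffices to consider sequences along which $|\zeta(\tau)|\to\rho\in K$ and $\zeta(\tau)/|\zeta(\tau)|\to-\nu$. By (10) and (17), $(w_j)_{s,\tau}\to W=W_{\vartheta(\rho),\nu}$. By Proposition 3.2, (14) and the equality $p_j(s,0)=-q(s)$, the rescalings of $k_j$ converge to $\hat h'_{s_0}(Y[W])$. Proposition 3.1, (15) and (16) then give
$$\varepsilon_j^{-1}(\zeta(\tau+1)-\zeta(\tau))\to\lambda_0(\rho)\nu,$$
and (29) follows.

ii) *The case $\theta_*=\pi/2$.* We have $\Lambda(\hat h_{s_0},\pi/2)=V'_{s_0}(\pi/2)<0$, and $V_{s_0}>0$ on $[\theta_0,\pi/2[$. Hence $\lambda_0<0$ on $K=[|\zeta_0|-\delta,\infty]$ for some small $\delta>0$. By (29), there exist $U$, $\tau_0$ and $c>0$ such that, for $j$ large, $s\in U$ and $\tau\ge\tau_0$,
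$$|\zeta(\tau)|\in K\quad\Longrightarrow\quad|\zeta(\tau+1)|\ge|\zeta(\tau)|+c\varepsilon_j.$$
After shrinking $U$ and increasing $j$, we have $|\zeta(\tau_0)|\in K$. Then $|\zeta(\tau)|\to\infty$ as $\tau\to\infty$. By (10) and (17), the contact angle is $\pi/2$.

iii) *The case $\theta_*<\pi/2$: confinement of the slope.* Here $\theta_0<\pi/2$ and $\eta_0>0$. Set $\rho_*=\eta_0\tan\theta_*$. By (11) and the condition $V'_{s_0}(\theta_*)<0$, there is a compact interval $K_0$ on which $(\rho-\rho_*)\lambda_0(\rho)>0$ for $\rho\ne\rho_*$, and which is a neighbourhood of both $\rho_*$ and $|\zeta_0|$ in $[0,\infty[$. If $\rho_*>0$, we take $0\notin K_0$.

Given a small $\delta>0$, we apply (29) with $K=\{\rho\in K_0\mid|\rho-\rho_*|\ge\delta\}$. As in (ii), we choose $\tau_0$, and then $U$ and $j$ so that $|\zeta(\tau_0)|\in K_0$. The sequence $(|\zeta(\tau_0+i)|)_{i\ge0}$ makes steps of size at most $C\varepsilon_j$. Whenever it lies in $K$, it moves towards $\rho_*$ by at least $c\varepsilon_j$. Therefore, for $j$ large and for all contact points $s\in U$,
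$$\limsup_{\tau\to\infty}\big||\zeta(\tau)|-\rho_*\big|\le2\delta.$$

iv) *The case $\theta_*<\pi/2$: blow-up.* We now fix such $j$ and $s$, and we let $\tau_i\to\infty$. Along a subsequence, $(w_j)_{s,\tau_i}\to W$ weakly star on bounded sets, and $\zeta(\tau_i+\cdot)\to\zeta_\infty$ locally uniformly. For each $\tau$ we then have $(w_j)_{s,\tau_i+\tau}\to W_\tau$ weakly star. By Proposition 3.2, the corresponding rescalings of $k_j$ converge to $\hat h'_s(Y[W_\tau])$. We set
$$\kappa=\hat h'_s-\hat h'_s(0),\qquad\tilde\eta=\eta-\varepsilon_j\gamma(s)\hat h'_s(0),\qquad\varepsilon=\varepsilon_j\gamma(s)/\tilde\eta.$$
Proposition 3.1 and (15) give $\zeta_\infty'=\varepsilon_j\gamma(s)\mathcal D_\kappa[W_\tau]$. By (17) and the identity $\mathcal R1=-x_N$, the functions $e^{\tau_i+\tau}(\sigma_j)_{s,\tau_i+\tau}$ converge in $L^1_{loc}$ to
$$\tilde\eta\,x_N+\zeta_\infty(\tau)\cdot x'+\varepsilon_j\gamma(s)\mathcal R_\kappa[W_\tau].$$
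We can thus pass to the limit in the inequalities $w_j\sigma_j\le0\le(1-w_j)\sigma_j$. It follows that $(W,\zeta_\infty/\tilde\eta)$ solves (23).

Recall that $V'_{s_0}(\theta_*)<0$ and that $V_s$ depends continuously on $s$ in $C^1$. If $\theta_*>0$, then $\kappa$ satisfies the assumptions of Proposition 5.1 with $m_*=\tan\theta_*(s)$. If $\theta_*=0$, it satisfies those of Proposition 5.2, because $\kappa'(0)=-\sqrt{2\pi}\,V_s'(0)$ by Lemma 6.1. In both cases $M$, and hence $\delta_0$, can be fixed independently of $s$ near $s_0$.

We choose $\delta$ in (iii) such that $2\delta<\eta_0\delta_0$. For $U$ small and $j$ large we then have $0<\varepsilon\le\delta_0$ and
$$\sup_\tau\big||\zeta_\infty(\tau)|/\tilde\eta-\tan\theta_*(s)\big|\le\delta_0.$$
Therefore $W=W_{\theta_*(s),\nu}$ for some $\nu$. Since $0\le w_j\le1$ and $W$ is a characteristic function, the convergence holds in $L^1_{loc}$. Hence $w_j$ has contact angle $\theta_*(s)$ at $s$. □

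## 6 Appendix.

In this section $Z_1,Z_2,Z_3$ are independent standard Gaussian variables.

**Lemma 6.1** *For $0<\theta<\pi$, the function $Y_\theta$ is an increasing diffeomorphism from $\mathbb R$ onto $]0,1[$, and (16) holds. The map $h\mapsto\Lambda(h,\cdot)$ is bounded from $C^3([0,1])$ into $C^1([0,\pi])$. For $h\in C^3([0,1])$ we have $\Lambda(h,0)=\Lambda(h,\pi)=0$ and*
$$\partial_\theta\Lambda(h,0)=h''(0)/\sqrt{2\pi},\qquad\partial_\theta\Lambda(h,\pi)=-h''(1)/\sqrt{2\pi}.$$

**Proof of Lemma 6.1.** By the formula for $E$, with $\rho=z\cdot\nu/\sqrt{2t}$,
$$Y[W_{\theta,\nu}](z,t)=\mathbb P(Z_1+|Z_2|\cot\theta<\rho).$$
This is a skew-normal distribution function [3]. At $\rho=0$ it equals $\theta/\pi$, by rotation invariance. Its derivative is
$$2\int_0^\infty\varphi(\rho-z\cot\theta)\varphi(z)\,dz=2\sin\theta\,\varphi(\rho\sin\theta)\,\Phi(\rho\cos\theta)>0.$$
It therefore coincides with (6). The second identity in (16) follows, because $\sqrt\pi\,E(0,\cdot,1)$ is the density of $\sqrt2$ times a standard Gaussian vector of $\mathbb R^{N-1}$.

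For $h\in C^3$, an integration by parts in (7) gives
$$\Lambda(h,\theta)=\int_{\mathbb R}h''(Y_\theta)\,Y'_\theta\,\varphi\,d\rho.$$
By (6), $Y_\theta$ and $Y'_\theta$ are smooth in $\theta\in[0,\pi]$, with derivatives of polynomial growth in $\rho$. The remaining assertions follow by differentiating under the integral sign. □

**Proof of Corollary 2.1.** We have
$$\Lambda(h,\theta)=\int_0^\infty\{h'(Y_\theta(\rho))-h'(Y_\theta(-\rho))\}\,\rho\,\varphi(\rho)\,d\rho.$$
If $h$ is not affine, this is negative for concave $h$ and positive for convex $h$. With (8), this proves (a) and (b).

If $h''(y)=c_3(y-\iota)$ with $c_3\ne0$, then
$$\Lambda(h,\theta)=c_3\,(\iota(\theta)-\iota)\int_{\mathbb R}Y'_\theta\varphi,\qquad\iota(\theta)=\frac{\int Y_\theta Y'_\theta\varphi}{\int Y'_\theta\varphi}\in]0,1[.\tag{30}$$
Write $\mathsf s=\sin\theta$ and $\mathsf c=\cos\theta$. Let $Z_0$ be a centered Gaussian variable of variance $(1+\mathsf s^2)^{-1}$, independent of the others. The probability density $Y'_\theta\varphi/\int Y'_\theta\varphi$ is $2\Phi(\mathsf c\rho)$ times the density of $Z_0$. Hence
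$$\iota(\theta)=4\,\mathbb P\big(Z_2>0,\ \ \mathsf cZ_0-Z_3>0,\ \ \mathsf s(Z_0-Z_1)-\mathsf cZ_2>0\big).$$
The correlations of these three variables are $0$, $\sin\alpha_1$ and $-\sin\alpha_2$, where $|\alpha_1|,|\alpha_2|<\pi/2$ and
$$\sin\alpha_1=\frac{\mathsf s\,\mathsf c}{\sqrt{2+4\mathsf s^2}},\qquad\sin\alpha_2=\mathsf c\sqrt{\frac{1+\mathsf s^2}{1+2\mathsf s^2}}.$$
By the classical orthant formula, three centered jointly Gaussian variables with correlations $\rho_{ij}$ are all positive with probability $\frac18+\frac1{4\pi}\sum_{i<j}\arcsin\rho_{ij}$. Thus $\pi\iota(\theta)=\frac\pi2+\alpha_1-\alpha_2$. Since
$$\cos\alpha_1=\sqrt{\frac{(1+\mathsf s^2)(2+\mathsf s^2)}{2+4\mathsf s^2}},\qquad\cos\alpha_2=\mathsf s\sqrt{\frac{2+\mathsf s^2}{1+2\mathsf s^2}},$$
we obtain
$$\cos(\pi\iota(\theta))=\sin(\alpha_2-\alpha_1)=\frac{\mathsf c\,\sqrt{1+\mathsf s^2/2}}{1+2\mathsf s^2}.$$
As a function of $\mathsf c\in[-1,1]$, the right side increases from $-1$ to $1$ with a positive derivative. Hence $\theta\mapsto\iota(\theta)$ is an increasing diffeomorphism from $]0,\pi[$ onto $]0,1[$. Assertion (c) follows from (8) and (30). □
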